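\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\PP}{\mathcal P}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\T}{\top}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{A short convergence proof for\\ constrained polynomial likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Almeida, Masini and Schneider approximate a likelihood ratio by the
non-negative polynomial of least norm that reproduces a given number of
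moments. We give a short proof of their theorem that this polynomial
converges in $L^2$ when its degree is chosen sufficiently high. One
separating hyperplane and one use of the Cauchy--Schwarz inequality yield
feasibility, convergence and an error bound. Two examples fix the scope of
the theorem: a degree that is merely feasible need not be high enough, and
the moment-generating function of the reference distribution cannot be
replaced by density of the polynomials in $L^2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Orthogonal polynomial expansions of a likelihood ratio reproduce moments and
converge in mean square, but they can take negative values.
\citet[henceforth AMS]{ams} restore positivity by minimizing the norm over
the non-negative polynomials of degree $n$ that reproduce the moments up to
order $m$. Their Theorem 3.2 states that this polynomial likelihood ratio
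(PLR) converges in $L^2$ to the true ratio as $m\to\infty$, with $n=n(m)$
chosen sufficiently high.\footnote{Numbers of statements in AMS refer to the
three-author preprint.} In this note, we prove the theorem in two short steps,
starting from the classical fact that squares of polynomials approximate
non-negative functions.

The literature has several neighboring results. When the competitors are
arbitrary non-negative functions, convergence of moment-matching estimates is
treated by \citet{bl91,bl94} through weak compactness and rotundity. There
the true density is itself a competitor, which it is not for the PLR.
\citet{hlm14} prove $L^2$ convergence of non-negative polynomial estimates on
compact sets. They do not impose the moment equations, although they remark
that a higher degree would allow this. Following \citet{lasserre11},
\citet{dkp20} match moments up to a tolerance with sum-of-squares (s.o.s.)
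densities.\footnote{For approximation by polynomials and s.o.s.\ polynomials
in weighted spaces, see also \citet{bc81} and \citet{henrion25}.} The
argument of AMS, the only one we know for the PLR itself, takes the
difference between the true ratio and the PLR to be orthogonal to all
polynomials of degree at most $n$. This would make the PLR equal to the
orthogonal expansion of degree $n$, so the step fails whenever that expansion
is negative somewhere.

Our proof compares the PLR with a single competitor. First, a separating
hyperplane shows that some s.o.s.\ polynomial close to the true ratio has
exactly the required moments. Second, the minimum-norm property keeps the PLR
close to that polynomial. The first step is a version for the positive cone
of the theorem of \citet{yamabe50} on simultaneous approximation and
interpolation, and is akin to the quasi relative interior arguments of
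\citet{bl92}. The second is the textbook inequality for projections onto
convex sets. We prove both directly, with no weak compactness, semidefinite
duality or Positivstellensatz. Feasibility, which AMS assume, is obtained on
the way. The projection inequality also shortens their proof of consistency
under estimated moments.

Two examples show how the hypotheses must be read. AMS tie the choice of
$n(m)$ to their feasibility assumption. We prove convergence for all degrees
above a threshold, and characterize the sequences $n(m)$ for which it holds.
The first example shows that the stronger reading, which admits every
feasible degree, is false. AMS also require, in a footnote, that the
reference distribution have a moment-generating function. We keep this
requirement, and the second example shows that the theorem is false without
it.

Section \ref{sec:plr} fixes notation and states the results. Section
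\ref{sec:examples} describes the two examples, and Section
\ref{sec:conclusion} sums up. Appendix \ref{sec:pospol} supplies the facts
about positive polynomials, and Appendix \ref{sec:proofs} the proofs. The
proof of the convergence theorem consists of Proposition \ref{prop:squares}
and the first proof in Appendix \ref{sec:proofs}.

\section{The polynomial likelihood ratio}\label{sec:plr}

\subsection{Set-up and notation}\label{sec:setup}

Let $D$ be $\reals^d$, $\reals_+$ or $[a,b]$. Let $\QQ\ll\PP$ be probability
measures on $D$, where $\PP$ has moments of all orders and
\[
 f:=\frac{d\QQ}{d\PP}\in L^2_\PP .
\]
We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of
$L^2_\PP$, and $\reals[t]_m$ for the polynomials of degree at most $m$. The
degree $n$ is always even.

\begin{definition}[Cone of positive polynomials]\label{def:cone}
The cone $M_n(D)$ consists of the polynomials $\sigma_0+w\sigma_1$, where
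$\sigma_0\in\reals[t]_n$ and $\sigma_1\in\reals[t]_{n-2}$ are s.o.s. Here
$w=0$ for $D=\reals^d$, $w=t$ for $D=\reals_+$, and $w=(b-t)(t-a)$ for
$D=[a,b]$.
\end{definition}

Our first assumption is the condition that AMS impose for their theorem in
the footnote introducing their Assumption 3.1. It is automatic on $[a,b]$.

\begin{assumption}[Moment-generating function]\label{ass:mgf}
$\int e^{\gamma\abs{t}}d\PP(t)<\infty$ for some $\gamma>0$.
\end{assumption}

\begin{assumption}[Non-degeneracy]\label{ass:nondeg}
No non-zero polynomial vanishes $\QQ$-almost everywhere.
\end{assumption}

Assumption \ref{ass:nondeg} makes $\norm{\cdot}$ a norm on the polynomials.
It holds if $\QQ$ has a Lebesgue density, as it does throughout Section 3 of
AMS. Even without a density, it follows from their rank and feasibility
assumptions, by which $\norm{\cdot}$ is a norm on the polynomials and each
finite set of moments of $\QQ$ is reproduced by a polynomial $u\ge0$. Indeed,
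if $p=0$ $\QQ$-a.e., take such a $u$ for the moments up to order $2\deg p$.
Then $\int p^2u\,d\PP=\int p^2d\QQ=0$, so $\norm{pu}=0$ and $pu$ is the zero
polynomial. Since $(u,1)=1$, we get $p=0$.

\subsection{Unconstrained and constrained projections}\label{sec:proj}

Let $\Pi_m$ be the orthogonal projection onto $\reals[t]_m$. The
unconstrained expansion, used for instance by \citet{fms13}, is
$\eta^{(m)}:=\Pi_mf$. A function $\xi$ reproduces the moments of $\QQ$ up to
order $m$ exactly when $\Pi_m\xi=\eta^{(m)}$. The PLR $\xi_n^{(m)}$ of AMS is
therefore the solution of
\begin{equation}\label{eq:program}
 \underset{\xi\in M_n(D)}{\text{minimize }}\ \norm{\xi},
 \quad\text{subject to}\quad \Pi_m\xi=\eta^{(m)} .
\end{equation}
The feasible set is a closed convex subset of a Euclidean space (Appendix
\ref{sec:pospol}). If it is not empty, there is thus a unique solution $\xi$.
Differentiating $\norm{\xi+\lambda(s-\xi)}^2$ at $\lambda=0$ gives
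\begin{equation}\label{eq:foc}
 (\xi,s-\xi)\ge0\quad\text{for every feasible } s .
\end{equation}

\subsection{Properties of the solution}\label{sec:properties}

\subsubsection{Convergence}

The following statement contains Theorem 3.2 of AMS.

\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:mgf} and \ref{ass:nondeg} hold. For every $m$ and
$\varepsilon>0$ there is $N(m,\varepsilon)$ such that, for all
$n\ge N(m,\varepsilon)$, program \eqref{eq:program} is feasible and
\begin{equation}\label{eq:bound}
 \norm{f-\xi_n^{(m)}}\le\norm{f-\eta^{(m)}}+2\varepsilon .
\end{equation}
In particular, whenever $n(m)\ge N(m,1/m)$,
\[
 \lim_{m\to\infty}\norm{f-\xi_{n(m)}^{(m)}}=0 .
\]
\end{theorem}

By \eqref{eq:bound}, a PLR of high enough degree inherits any rate of
convergence of the unconstrained expansion. The threshold $N(m,\varepsilon)$
depends on $\PP$ and $f$ and is not explicit. The degrees that work can
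nevertheless be described through the optimal values of \eqref{eq:program}.
Let $v_m$ be the infimum of $\norm{\xi_n^{(m)}}$ over all feasible degrees
$n$. It involves $\QQ$ only through the moments up to order $m$.

\begin{corollary}[Admissible degrees]\label{cor:degrees}
Let Assumptions \ref{ass:mgf} and \ref{ass:nondeg} hold, and let $n(m)$ be
any feasible degrees. Then $\xi_{n(m)}^{(m)}\to f$ in $L^2_\PP$ if and only
if $\norm{\xi_{n(m)}^{(m)}}-v_m\to0$.
\end{corollary}

\subsubsection{Consistency}

AMS also consider a second limit, in which $n$ is fixed and the moments are
estimated from $k$ observations. It plays no part in Theorem \ref{th:main}.
With general linear constraints, and with $M$ the cone of coefficient vectors
of $M_n(D)$, their program is
\begin{equation}\label{eq:coord}
 \underset{\bm x\in M}{\text{minimize }}\ \bm x^\T\bm H\bm x,
 \quad\text{subject to}\quad \bm F\bm x=\bm c,\quad \bm G\bm x\le\bm d .
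\end{equation}
We read their rank, independence and interiority requirements as the usual
constraint qualification.\footnote{The rank condition on $\bm F$ holds if the
functions defining the equality constraints are linearly independent elements
of $\reals[t]_n$. Some such condition is needed, since otherwise an
arbitrarily small error in $\bm c$ can make the equations inconsistent.}

\begin{assumption}[Regularity]\label{ass:slater}
$\bm H$ is positive definite, $\bm F$ has full row rank, and some interior
point $\bm u$ of $M$ satisfies $\bm F\bm u=\bm c$ and $\bm G\bm u<\bm d$
componentwise.
\end{assumption}

\begin{proposition}[Consistency]\label{prop:consistency}
Let Assumption \ref{ass:slater} hold and let $\bm x_0$ solve
\eqref{eq:coord}. Suppose that $(\bm H,\bm F,\bm G,\bm c,\bm d)$ is estimated
with error $O_\PP(r_k)$, where $r_k\to0$. With probability tending to one,
the estimated program has a unique solution $\hat{\bm x}_k$, and
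$\hat{\bm x}_k-\bm x_0=O_\PP(\sqrt{r_k})$.
\end{proposition}

This is Proposition 2.6 of AMS with a rate, which we do not claim to be
optimal. The proof is a perturbation argument of the kind found in
\citet{daniel73} and \citet{robinson75}.

\section{Counterexamples}\label{sec:examples}

In both examples below, $\PP$ and $\QQ$ have Lebesgue densities, so that all
Gram matrices have full rank. We call \eqref{eq:program} \emph{strictly
feasible} if some feasible point is interior to $M_n(D)$ in $\reals[t]_n$.

\subsection{Smallest feasible degrees}

One might raise $n$ only until \eqref{eq:program} becomes feasible. This can
fail even on a compact interval. A narrow negative dip of $\eta^{(m)}$ is
small in norm, but removing it with a single extra coefficient changes the
polynomial on the whole interval.

\begin{proposition}\label{prop:degree}
Let $\PP$ be the arcsine distribution on $D=[-1,1]$. There is a likelihood
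ratio $f\in L^2_\PP$, bounded away from zero, with the following properties.
For every $m$, program \eqref{eq:program} is strictly feasible for some $n$.
Along a sequence of odd $m\to\infty$, the smallest feasible degree is $m+1$,
it is strictly feasible, and $\liminf\norm{f-\xi_{m+1}^{(m)}}>0$.
\end{proposition}

\subsection{Distributions without a moment-generating function}

Assumption 3.1 of AMS, taken without its footnote, asks only that the
polynomials be dense in $L^2_\PP$. Our proof uses Assumption \ref{ass:mgf}
solely to make them dense in $L^4_\PP$. \citet{bc81} showed that density in
$L^2$ need not extend to higher exponents. The next example shows that, with
density in $L^2_\PP$ alone, convergence can fail for every choice of degrees.

\begin{proposition}\label{prop:tails}
On $D=\reals$ there are $\PP$ and $\QQ$ as in Section \ref{sec:setup}, with
Lebesgue densities, such that the polynomials are dense in $L^2_\PP$ and, for
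every $m$, program \eqref{eq:program} is strictly feasible for some $n$, but
$f$ is not an $L^2_\PP$ limit of s.o.s.\ polynomials.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

The PLR converges because it has a feasible competitor near the true
likelihood ratio, and such a competitor exists because no hyperplane
separates the true moments from those of nearby sums of squares. At high
degree, positivity costs arbitrarily little accuracy. At the smallest
feasible degree, it can destroy convergence. Explicit bounds on
$N(m,\varepsilon)$ for smooth likelihood ratios would be useful in practice,
and we do not obtain them here.

\appendix

\section{Positive polynomials}\label{sec:pospol}

The facts in this appendix are classical. The convex cone $M_n(D)$ is closed.
To see this, write $\sigma_0$ and $\sigma_1$ as positive semidefinite
quadratic forms in the monomials, with $\sigma_1=0$ if $w=0$. The Lebesgue
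integral of $\sigma_0+w\sigma_1$ over a cube inside $D$ bounds the matrices
of both forms. Along a convergent sequence in $M_n(D)$, these matrices
therefore have a convergent subsequence.

\begin{proposition}\label{prop:squares}
\textup{(i)} A signed measure $\mu$ on $\reals^d$ is zero if all its moments
vanish and $\int e^{\gamma\abs{t}}d\abs{\mu}<\infty$ for some $\gamma>0$.

\textup{(ii)} Under Assumption \ref{ass:mgf}, every non-negative
$g\in L^2_\PP$ is an $L^2_\PP$ limit of squares of polynomials. In
particular, the polynomials are dense in $L^2_\PP$.
\end{proposition}

\begin{proof}
(i) The Fourier transform of $\mu$ is holomorphic on
$\{\abs{\operatorname{Im}z}<\gamma\}$, and all its derivatives vanish at the
origin. Hence it is zero.

(ii) If $h\in L^{4/3}_\PP$ annihilates the polynomials, then (i) applies to
$h\,d\PP$ by H\"older's inequality, and $h=0$. So the polynomials are dense
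in $L^4_\PP$. Take polynomials $q_j\to\sqrt g$ in $L^4_\PP$. Then
$\norm{q_j^2-g}\le\norm{q_j-\sqrt g}_{L^4_\PP}\norm{q_j+\sqrt g}_{L^4_\PP}\to0$.
\end{proof}

For the counterexamples only, we also use that, for $D=\reals$ and $D=[a,b]$,
the cone $M_n(D)$ contains every element of $\reals[t]_n$ that is
non-negative on $D$ \citep[Chapter 3]{schmuedgen17}. Thus $1+t^n$ is interior
to $M_n(\reals)$, and every element of $\reals[t]_n$ that is strictly
positive on $[a,b]$ is interior to $M_n([a,b])$.

\section{Proofs}\label{sec:proofs}

\noindent\textit{Theorem \ref{th:main}}

\begin{proof}
Write $\eta=\eta^{(m)}$. Let $B$ be the convex set of s.o.s.\ polynomials
$s$, of any degree, with $\norm{s-f}<\varepsilon$. By Proposition
\ref{prop:squares}, its closure contains every $g\ge0$ with
$\norm{g-f}<\varepsilon$.

\emph{Step 1: some $s\in B$ satisfies $\Pi_ms=\eta$.} Otherwise $\eta$ lies
outside the convex subset $\Pi_mB$ of the finite-dimensional space
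$\reals[t]_m$. Then there is a non-zero $p\in\reals[t]_m$ with
$(p,s-f)=(p,\Pi_ms-\eta)\ge0$ for all $s$ in $B$, and hence in its closure.
For small $\delta>0$, the closure contains $g=(1-\delta\sgn p)f$. Thus
\[
 0\le(p,g-f)=-\delta\int\abs{p}\,d\QQ ,
\]
which contradicts Assumption \ref{ass:nondeg}.

\emph{Step 2: the PLR is close to $s$.} For $n\ge N(m,\varepsilon):=\deg s$,
this $s$ is feasible. Put $\xi=\xi_n^{(m)}$. By \eqref{eq:foc}, and because
$s-\xi$ is orthogonal to $\reals[t]_m$,
\[
 \norm{s-\xi}^2\le(s,s-\xi)=(s-\eta,s-\xi)\le\norm{s-\eta}\,\norm{s-\xi}.
\]
Therefore
$\norm{f-\xi}\le\norm{f-s}+\norm{s-\eta}\le\norm{f-\eta}+2\varepsilon$.
Finally, $\eta^{(m)}\to f$ because the polynomials are dense.
\end{proof}

\noindent\textit{Corollary \ref{cor:degrees}}

\begin{proof}
Every feasible $\xi$ satisfies
$\norm{\xi-\eta^{(m)}}^2=\norm{\xi}^2-\norm{\eta^{(m)}}^2$. Since
$\eta^{(m)}\to f$, convergence of the PLR is equivalent to
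$\norm{\xi_{n(m)}^{(m)}}\to\norm{f}$. The same identity gives
$v_m\ge\norm{\eta^{(m)}}$, and Step 1 gives $v_m\le\norm{f}$. Hence
$v_m\to\norm{f}$.
\end{proof}

\noindent\textit{Proposition \ref{prop:consistency}}

\begin{proof}
Let $\delta>0$ bound the estimation error. It suffices to show, for all small
$\delta$, that the estimated program has a unique solution $\hat{\bm x}$ and
that $\hat{\bm x}-\bm x_0=O(\sqrt\delta)$ with a non-random constant.

We first show that a point $\bm x$ in a fixed bounded set that is feasible
for one of the two programs lies within $O(\delta)$ of a feasible point of
the other. Mark the data of the other program by primes. Choose $\rho>0$ such
that $M$ contains the ball of radius $\rho$ about $\bm u$ and
$\bm G\bm u-\bm d\le-\rho$ componentwise. For
$\bm y=(1-\lambda)\bm x+\lambda\bm u$ we have, uniformly in
$\lambda\in[0,1]$,
\[
 \bm F'\bm y-\bm c'=O(\delta),\qquad
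 \bm G'\bm y-\bm d'\le-\lambda\rho+O(\delta).
\]
For small $\delta$, the matrix $\bm F'$ has a uniformly bounded right
inverse, so $\bm F'(\bm y+\bm z)=\bm c'$ for some $\bm z=O(\delta)$. Take
$\lambda=L\delta$ with a large constant $L$. Then
$\bm y+\bm z=(1-\lambda)\bm x+\lambda(\bm u+\bm z/\lambda)$ lies in $M$,
satisfies the inequalities, and is within $O(\delta)$ of $\bm x$.

Move $\bm x_0$ in this way to a feasible point $\bm x_1$ of the estimated
program. The estimated objective is uniformly positive definite for small
$\delta$, so $\hat{\bm x}$ exists, is unique and is uniformly bounded. Now
move $\hat{\bm x}$ to a feasible point $\bm x_2$ of \eqref{eq:coord}. Write
$R$ and $\hat R$ for the true and estimated objectives. Then
\[
 R(\bm x_2)\le\hat R(\hat{\bm x})+O(\delta)
 \le\hat R(\bm x_1)+O(\delta)\le R(\bm x_0)+O(\delta).
\]
As in \eqref{eq:foc}, $\bm x_0^\T\bm H(\bm x_2-\bm x_0)\ge0$. Hence
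$R(\bm x_2-\bm x_0)\le R(\bm x_2)-R(\bm x_0)=O(\delta)$, and the claim
follows.
\end{proof}

\noindent\textit{Proposition \ref{prop:degree}}

\begin{proof}
Put $t=\cos\theta$, so that $d\PP=d\theta/\pi$ on $[0,\pi]$ and polynomials
become cosine polynomials. The projection $\Pi_{n-1}$ has the
Christoffel--Darboux kernel
\begin{align*}
 K_n(\theta,\psi)&=1+2\sum_{j=1}^{n-1}\cos j\theta\cos j\psi\\
 &=\frac{\cos n\theta\,\cos(n-1)\psi-\cos(n-1)\theta\,\cos n\psi}
        {\cos\theta-\cos\psi},
\end{align*}
with $\abs{K_n}\le2n$ and $\abs{\partial_\psi K_n}\le n^2$.

\emph{One spike.} For $\varphi=\pi/(2n)$, define
$h_n(\theta):=\tan(\varphi/2)K_n(\theta,\varphi)$. For $\theta\ne\varphi$,
\[
 h_n(\theta)=-\omega(\theta)\cos n\theta,\qquad
 \omega(\theta):=\left(\frac{\sin^2(\theta/2)}{\sin^2(\varphi/2)}-1\right)^{-1}.
\]
On $[0,3\varphi]$ we have $h_n\ge0$. On $[3\varphi,\pi]$ we have
$0<\omega\le\omega(3\varphi)$, and $\omega(3\varphi)\to1/8$ as $n\to\infty$.
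Also $\omega(4\varphi)\ge1/15$, because $\abs{\sin4x}\le4\abs{\sin x}$. For
large $n$, therefore,
\begin{equation}\label{eq:spike}
 480h_n+30\cos n\theta\ge-30.1\ \text{ on }[0,\pi],
 \qquad 480h_n(4\varphi)\le-32 .
\end{equation}
By rescaling a fixed smooth bump, choose $g_n\ge0$ supported in
$\abs{\theta-\varphi}\le1/(4800n)$, bounded uniformly in $n$, with
$\int g_n\,d\PP=480\tan(\varphi/2)\le480/n$. Then $\norm{g_n}=O(n^{-1/2})$,
and the bound on $\partial_\psi K_n$ gives
$\abs{\Pi_{n-1}g_n-480h_n}\le0.1$.

\emph{A sum of spikes.} Choose large even integers $n_k\ge10^4n_{k-1}$
successively, such that $G_k:=\sum_{j<k}g_{n_j}$ satisfies
$\abs{\Pi_{n_k-1}G_k-G_k}\le0.1$. This is possible because $G_k$ is smooth
with compact support in $(0,\pi)$, so that its cosine series converges
uniformly. Set
\[
 F:=31+\sum_{k}g_{n_k}\in L^2_\PP,\qquad Z:=\int F\,d\PP,\qquad f:=F/Z .
\]
Let $n=n_k$. The terms with $j>k$ contribute at most
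$2n\sum_{j>k}480/n_j<0.1$ in absolute value to $S:=\Pi_{n-1}F$. Hence
$\abs{S-31-G_k-480h_n}\le0.3$. Moreover $G_k\ge0$, and $G_k(4\varphi)=0$
because $g_{n_j}$ vanishes on $[0,1/n_j]$. By \eqref{eq:spike},
\[
 S+30\cos n\theta\ge0.6\ \text{ on }[0,\pi],\qquad S(4\varphi)\le-0.7 .
\]

Take $m=n-1$. The elements of $\reals[t]_n$ with the required moments are
$(S+\beta\cos n\theta)/Z$, $\beta\in\reals$. The choice $\beta=30$ is
strictly feasible, while non-negativity at $4\varphi$ forces $\beta\ge0.7$.
Thus $n$ is the smallest feasible degree, and
$\norm{\xi_n^{(m)}-\eta^{(m)}}\ge0.7/(\sqrt2Z)$. Since $\eta^{(m)}\to f$, the
lower limit in the statement is positive.

For arbitrary $m$, Theorem \ref{th:main} gives a feasible polynomial $s$ for
the ratio $(F-1)/(Z-1)$. Then $(1+(Z-1)s)/Z$ is strictly feasible for $f$.
\end{proof}

\noindent\textit{Proposition \ref{prop:tails}}

\begin{proof}
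We place the mass near the zeros of an entire function, a device familiar
from weighted polynomial approximation \citep[see][]{sodin96}. Let
$I_0=[0,1]$ and $I_l=[4^l,4^l+\delta_l]$ for $l\ge1$, where
$\delta_l=\exp(-4^l)$. Let $\PP$ be uniform on each $I_l$, with $\PP(I_l)$
proportional to $2^{-3l^2}$ and no mass elsewhere. All its moments are
finite. Let $f$ be proportional to $\abs{t}^{-1/4}$. Then $f\in L^2_\PP$, and
$f$ is not essentially bounded on $I_0$.

\emph{The polynomials are dense in $L^2_\nu$ for $d\nu=(1+t)^md\PP$ and every
$m\ge0$.} Put $E_k(t)=\prod_{i=1}^k(1-t/4^i)$ and $E=\lim_kE_k$, and let
$\Lambda=2^{l^2}$ on $I_l$. On $I_l$, the $i$th factor is bounded in absolute
value by $4^{l-i}$ for $i<l$, by $\delta_l$ for $i=l$, and by $1$ for $i>l$.
Hence $\abs{E_k}\le\Lambda$ and $e^{t}\abs{E}\le e\Lambda$ on the support of
$\nu$. Also $r\Lambda\in L^2_\nu$ for every polynomial $r$. If
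$h\in L^2_\nu$ is orthogonal to the polynomials, dominated convergence gives
$\int rEh\,d\nu=\lim_k\int rE_kh\,d\nu=0$. Proposition
\ref{prop:squares}(i) applies to $Eh\,d\nu$. Since $E\ne0$ almost
everywhere, $h=0$.

\emph{Strict feasibility.} Let $\Sigma$ be the cone of all s.o.s.\
polynomials. If $\eta^{(m)}$ were not interior to $\Pi_m\Sigma$, some
non-zero $p\in\reals[t]_m$ would satisfy $(p,q^2)\ge0\ge(p,f)$ for all
polynomials $q$. Letting $q$ tend in $L^2_\nu$ to the indicator of $\{p<0\}$
gives $p\ge0$ $\PP$-a.e. Then $(p,f)>0$, a contradiction. So $\eta^{(m)}$ is
interior to the convex hull of finitely many points of $\Pi_m\Sigma$, and
hence to $\Pi_mM_n(\reals)$ for all large $n$. For small $\lambda>0$ there is
then $s\in M_n(\reals)$ with $\Pi_ms=\eta^{(m)}-\lambda\Pi_m(1+t^n)$. The
polynomial $s+\lambda(1+t^n)$ is strictly feasible.

\emph{No s.o.s.\ approximation.} Write $s\in\Sigma$ as $\abs{\bm q}^2$, with
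$\bm q$ a vector of polynomials. Let $y_l$ minimize $s$ on $I_l$, so that
$\abs{\bm q(y_l)}\le\norm{s}^{1/2}\PP(I_l)^{-1/4}$. Take $k>\deg\bm q$, and
let $L_1,\dots,L_k$ be the Lagrange polynomials for $y_1,\dots,y_k$. Since
$y_i/y_j\le2\cdot4^{i-j}$ for $1\le i<j$, we have for $t\in I_0$
\[
 \abs{L_l(t)}\le\prod_{i\ne l}\frac{y_i}{\abs{y_l-y_i}}
 \le\prod_{j\ge1}(1-2\cdot4^{-j})^{-2}\prod_{i=1}^{l-1}\frac{y_i}{y_l}
 \le C\,2^{-(l-1)^2}.
\]
From $\bm q=\sum_l\bm q(y_l)L_l$ we obtain
\[
 \sup_{I_0}\sqrt s\le C'\norm{s}^{1/2}\sum_{l\ge1}2^{3l^2/4-(l-1)^2}
 =C''\norm{s}^{1/2},
\]
with finite constants independent of $s$. Every $L^2_\PP$ limit of s.o.s.\
polynomials is therefore essentially bounded on $I_0$, and $f$ is not.
\end{proof}

\end{document}
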